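# Matrix-MSE Admissibility of the Positive-Part James–Stein Estimator and Related Shrinkage Rules in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The positive-part James–Stein estimator is not smooth, and is therefore inadmissible under the total mean-squared error (MSE). We ask whether it, or any rule of the same form, can be improved under all weighted MSE measures at once. We treat the linear model with Gaussian noise of known covariance and an unrestricted signal of dimension $m\ge2$. The rules considered multiply the least-squares estimate by a piecewise analytic function of its whitened norm, having a power-series expansion and a positive limit at infinity. We prove that such a rule is admissible in the matrix-MSE sense, among all estimators, if and only if the multiplier is nonnegative and satisfies a tail condition that holds whenever it is at most one. Thus the positive-part James–Stein estimator ($m\ge3$), block soft thresholding, and even the discontinuous pretest estimator are admissible. All three become inadmissible if either the signal or the condition number of the weights is bounded. In contrast, componentwise soft thresholding of a signal observed directly in white noise can be strictly improved under every weighted MSE.**

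***Index Terms*—Admissible estimators, James–Stein estimator, matrix domination, pretest estimation, soft thresholding, weighted MSE.**

## I. Introduction

Shrinkage of the least-squares (LS) estimate has been a central theme of estimation theory since Stein and James showed that it can reduce the total mean-squared error (MSE) for every value of the unknown signal [1], [2]. Their estimator is in turn improved by truncating its multiplier at zero [3]. The resulting *positive-part* rule is itself inadmissible. By the theorem of Sacks and Brown [4], [5], an estimator of a Gaussian mean that is admissible under the total MSE must be generalized Bayes, and hence real analytic. Any rule with a corner or a jump can therefore be improved. Explicit improvements are known for the positive-part rule [6] and for pretest estimators [7], and new improvements of the James–Stein rule continue to appear [8], [9].

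A smaller total MSE may conceal a larger error in the quantity that a particular user cares about [10]. Eldar [11] addressed this by requiring improvement under *every* weighted MSE, or equivalently, a smaller MSE matrix. She characterized the linear estimators that dominate LS in this sense over norm-bounded signals, and designed one that is admissible among linear methods. Without a bound on the signal, LS cannot be dominated in this way. It is natural to ask the same question about the nonlinear rules that are used in place of LS: which of them can be improved without harming any user?

Only partial answers are available. Admissibility under one positive definite weight implies matrix admissibility, which settles the question for many smooth rules. Linear estimates of a single linear function were treated by Cohen [12]. MSE matrices of Stein-type rules are computed and compared in [13], [14]. Domination of LS under restricted families of weights is studied in [15], [16], and under a matrix loss for matrix-valued signals in [17], [18]. To our knowledge, these results do not decide whether the positive-part or the pretest rule is matrix admissible. The Sacks–Brown theorem suggests that neither is.

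We show that both are, and that smoothness at the junction of two analytic pieces plays no role. Consider Gaussian noise of known covariance, a signal of dimension $m\ge2$, and a rule that multiplies LS by a function $\phi$ of its whitened norm. For piecewise analytic $\phi$ with a regular tail and a positive limit (Definition 2), we characterize matrix admissibility among *all* estimators. The only defects that can be repaired are a negative multiplier and too much expansion of large observations. In particular, every such rule with $0\le\phi\le1$ is admissible.

We prove this as a special case of a criterion for simultaneous improvement on all $k$-dimensional subspaces, $1\le k\le m-1$. For $m\ge3$, the positive-part rule cannot be improved even on all hyperplanes at once. Unknown noise variance and multipliers that depend on other norms are not covered.

The usual proof of admissibility starts from a prior for which the rule is generalized Bayes. We instead work directly with two inequalities that any competitor must satisfy. One forces it to shrink at least as much, on average, as the given rule. The other prevents the additional shrinkage from dying out as the signal grows. We show that the competitor must agree with the rule on large observations, and then that this agreement propagates to the origin.

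Section II formulates the problem and derives the two inequalities. Section III states the characterization and gives examples, and Section IV completes its proof. In Section V we show that analyticity becomes necessary again when the signal or the condition number of the weights is bounded. Section VI constructs a universal improvement of componentwise soft thresholding.

## II. Matrix Domination of Shrinkage Estimators

Vectors and matrices are real and are written in boldface. The relation $\mathbf A\preceq\mathbf B$ ($\mathbf A\prec\mathbf B$) means that $\mathbf B-\mathbf A$ is positive semidefinite (definite), and $t_+=\max(t,0)$. Functions that agree almost everywhere are identified. The letter $K$ denotes a finite positive constant that may change from line to line.

### A. Estimation Problem

A deterministic signal $\mathbf x\in\mathbb R^m$ is observed through

$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf n\sim N(\mathbf 0,\mathbf C),\tag{1}$$

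where $\mathbf H$ and $\mathbf C\succ\mathbf 0$ are known and $\mathbf H$ has rank $m$. The LS estimate $\hat{\mathbf x}_{\rm LS}=\mathbf Q\mathbf H^T\mathbf C^{-1}\mathbf y$ has covariance $\mathbf Q=(\mathbf H^T\mathbf C^{-1}\mathbf H)^{-1}$.

An estimator is any measurable function of $\mathbf y$. Its MSE matrix is $\mathbf M(\hat{\mathbf x})=E\{(\hat{\mathbf x}-\mathbf x)(\hat{\mathbf x}-\mathbf x)^T\}$, and its MSE under a weight $\mathbf W\succeq\mathbf 0$ is $E\{(\hat{\mathbf x}-\mathbf x)^T\mathbf W(\hat{\mathbf x}-\mathbf x)\}=\operatorname{Tr}(\mathbf W\mathbf M(\hat{\mathbf x}))$.

*Definition 1:* Let $\mathcal W$ be a family of weights. An estimator $\tilde{\mathbf x}$ is *no worse* than $\hat{\mathbf x}$ if its weighted MSE is no larger for all $\mathbf W\in\mathcal W$ and all $\mathbf x\in\mathbb R^m$. It *dominates* $\hat{\mathbf x}$ if, in addition, the inequality is strict for some $\mathbf W$ and $\mathbf x$. An estimator that is not dominated is *$\mathcal W$-admissible*.

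We consider the families

$$\mathcal W_k=\{\mathbf Q^{-1/2}\mathbf P\mathbf Q^{-1/2}:\ \mathbf P\text{ an orthogonal projection of rank }k\}.\tag{2}$$

Every weight is a nonnegative combination of members of $\mathcal W_1$. Domination for $\mathcal W_1$ is therefore matrix domination as in [11], without the norm bound, and we call $\mathcal W_1$-admissibility *matrix admissibility*. Each member of $\mathcal W_{k+1}$ is proportional to an average of members of $\mathcal W_k$, so admissibility becomes a stronger property as $k$ grows.

By strict convexity of the total MSE, an estimator with finite MSE is $\mathcal W_k$-admissible exactly when every estimator that is no worse coincides with it.

The rules we study are

$$\hat{\mathbf x}_\phi=\phi(s)\,\hat{\mathbf x}_{\rm LS},\qquad s=\tfrac12\,\hat{\mathbf x}_{\rm LS}^T\mathbf Q^{-1}\hat{\mathbf x}_{\rm LS}.\tag{3}$$

*Definition 2:* The multiplier $\phi:(0,\infty)\to\mathbb R$ is *regular* if

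1. $\hat{\mathbf x}_\phi$ has finite MSE for every $\mathbf x$;
2. for every $s_0>0$, $\phi$ agrees on some interval $(s_0-r,s_0)$ with a function that is analytic at $s_0$;
3. for some integer $d\ge1$ and all large $s$, $\phi(s)=\sum_{i\ge0}b_is^{-i/d}$ with $b_0>0$.

Corners and jumps are allowed. For regular $\phi$, the following limit exists:

$$A=\lim_{s\to\infty}2s\,(1-\phi(s))\in[-\infty,\infty].\tag{4}$$

Since $\hat{\mathbf x}_{\rm LS}$ is sufficient, conditioning on it does not increase the MSE matrix of any estimator. Replacing $\mathbf x$ by $\mathbf Q^{-1/2}\mathbf x$ changes all MSE matrices by the same congruence. We may therefore work in the *white model* $\mathbf y\sim N(\mathbf x,\mathbf I)$, in which $s=\|\mathbf y\|^2/2$ and $\hat{\mathbf x}_\phi=\phi(s)\mathbf y$. We do so in all proofs, and write $E_0$ for expectation at $\mathbf x=\mathbf 0$.

### B. A Domination Condition

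Let $\lambda=\|\mathbf x\|^2/2$, $\nu=m/2+1$ and $d\omega=s^{\nu-1}e^{-s}ds$. Define

$$F(t)=\sum_{j\ge0}\frac{t^j}{j!\,\Gamma(j+\nu)},\qquad (\mathcal Tf)(\lambda)=\int_0^\infty f(s)F(\lambda s)\,d\omega .\tag{5}$$

Note that $\mathcal T1=e^\lambda$. The next lemma rests on classical moment formulas [13]. The resulting two-eigenvalue structure of the MSE matrix is also used in [14].

*Lemma 1:* In the white model, suppose that $\hat{\mathbf x}_\phi$ and $\hat{\mathbf x}_{\phi-\psi}$ have finite MSE. Put

$$\eta=2\phi\psi-\psi^2,\qquad p=\mathcal T\eta .$$

Then

$$e^{\lambda}\big(\mathbf M(\hat{\mathbf x}_\phi)-\mathbf M(\hat{\mathbf x}_{\phi-\psi})\big)=p\,\mathbf I+(p'-2\mathcal T\psi)\,\mathbf x\mathbf x^T.\tag{6}$$

For $1\le k\le m-1$, the rule $\hat{\mathbf x}_{\phi-\psi}$ is no worse than $\hat{\mathbf x}_\phi$ for $\mathcal W_k$ if and only if

$$p\ge0\quad\text{and}\quad p'+\frac{k}{2\lambda}\,p\ge2\mathcal T\psi\qquad\text{for all }\lambda>0.\tag{7}$$

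*Proof:* For bounded $f$ we have $e^\lambda E\{f(s)\}=E_0\{f(s)e^{\mathbf x^T\mathbf y}\}$. By the series for the noncentral chi-square density, this is a function of $\lambda$ whose derivative is $\mathcal Tf$. Differentiating once and twice in $\mathbf x$ gives

$$e^\lambda E\{f(s)\mathbf y\}=(\mathcal Tf)\,\mathbf x,\qquad e^\lambda E\{f(s)\mathbf y\mathbf y^T\}=(\mathcal Tf)\,\mathbf I+(\mathcal Tf)'\,\mathbf x\mathbf x^T.$$

By monotone convergence, $\mathcal T\phi^2$ and $\mathcal T\psi^2$ are finite for all $\lambda$. Hence $p$ and $\mathcal T\psi$ are entire functions, and truncation extends the first formula to $f=\psi$ and the second to $f=\eta$. Since $\eta=\phi^2-(\phi-\psi)^2$, this proves (6).

As $\mathbf P$ ranges over projections of rank $k$, the quantity $\mathbf x^T\mathbf P\mathbf x$ ranges over $[0,2\lambda]$. The two endpoints give (7), and the case $\mathbf x=\mathbf 0$ follows by continuity. ■

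## III. Admissible Shrinkage Estimators

Our main result reduces admissibility to two conditions that can be read off from $\phi$.

*Theorem 1:* Consider the model (1), with $1\le k\le m-1$ and a regular multiplier $\phi$. Then $\hat{\mathbf x}_\phi$ is $\mathcal W_k$-admissible among all estimators if and only if

$$\phi\ge0\qquad\text{and}\qquad A\ge k-2.\tag{8}$$

In particular, for $m\ge2$ it is matrix admissible if and only if $\phi\ge0$ and $A\ge-1$.

*Proof: Necessity.* If $\phi<0$ on a set of positive measure, we use the truncation of [3], namely $\psi=\min(\phi,0)$. Then $\eta=\psi^2$, so that $p>0$ and $p'\ge0\ge\mathcal T\psi$. By (6), every nonzero weighted MSE is strictly reduced.

Next, let $\phi\ge0$ and $A<k-2$. Choose $\beta\in(0,k/2)$ with $\beta-1>A/2$. Let $\phi_0\le\phi$ be a bounded function equal to $\phi$ for large $s$, and set

$$\psi(s)=\epsilon(1+s)^{-\beta}\exp\int_0^s(1-\phi_0(t))\,dt .$$

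Since $1-\phi(s)\le(\beta-1)/s$ for large $s$, we have $s\psi\le K\epsilon$. Moreover, $\psi$ is Lipschitz and $\psi'+(\phi-1)\psi\ge-\beta\psi/(1+s)$.

By Stein's identity [19], replacing $\phi$ by $\phi-\psi$ changes the MSE under a rank-$k$ projection $\mathbf P$ by

$$E\big\{-2k\psi+\big(\psi^2-2\psi'-2(\phi-1)\psi\big)\mathbf y^T\mathbf P\mathbf y\big\}\le E\{\psi\,(-2k+4\beta+2K\epsilon)\},$$

where we used $\mathbf y^T\mathbf P\mathbf y\le2s$. This is negative for small $\epsilon>0$.

*Sufficiency.* Assume (8), and let $\tilde{\mathbf x}$ be no worse than $\hat{\mathbf x}_\phi$. Averaging over $\mathcal W_k$ shows that its total MSE is no larger, and in particular finite. Define

$$\bar{\mathbf x}(\mathbf y)=\int\mathbf U^T\tilde{\mathbf x}(\mathbf U\mathbf y)\,d\mathbf U,$$

where $d\mathbf U$ is the Haar probability measure on the orthogonal group. Both $\mathcal W_k$ and $\hat{\mathbf x}_\phi$ are invariant under this group. By Jensen's inequality, $\bar{\mathbf x}$ is therefore no worse than $\hat{\mathbf x}_\phi$. Being equivariant, it has the form $\hat{\mathbf x}_{\phi-\psi}$, and so $\psi$ satisfies (7).

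Propositions 1 and 2 in Section IV show that $\psi=0$. Thus $\bar{\mathbf x}=\hat{\mathbf x}_\phi$. Group averaging is an orthogonal projection in $L^2$ at $\mathbf x=\mathbf 0$, so

$$E_0\|\tilde{\mathbf x}-\hat{\mathbf x}_\phi\|^2=E_0\|\tilde{\mathbf x}\|^2-E_0\|\hat{\mathbf x}_\phi\|^2\le0 .$$

Hence $\tilde{\mathbf x}=\hat{\mathbf x}_\phi$. ■

The same proof covers the complex model of [11], with circular Gaussian noise, Hermitian weights and complex dimension at least two. One averages over the unitary matrices and complex conjugation. A Hermitian projection of rank one has real rank two, so the criterion for matrix admissibility is (8) with $k=2$ and $s=\hat{\mathbf x}_{\rm LS}^*\mathbf Q^{-1}\hat{\mathbf x}_{\rm LS}$.

### A. Examples

The positive-part James–Stein rule has the regular multiplier $\phi(s)=(1-(m-2)/(2s))_+$, for which $A=m-2$. Theorem 1 gives the following.

*Corollary 2:* In the model (1) with $m\ge3$, the positive-part James–Stein estimator is $\mathcal W_k$-admissible for every $1\le k\le m-1$. In particular, any different estimator has a strictly larger MSE for some linear function $\mathbf v^T\mathbf x$ at some $\mathbf x$.

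The range of $k$ cannot be extended, since $k=m$ corresponds to the total MSE in the white model. The corollary shows that the improvements in [6], and any that may be found in the future, must increase the MSE on some hyperplane.

*Example I:* For $m\ge2$ and $c>0$, the following multipliers give matrix admissible rules:

- the pretest multiplier $\phi=1\{s>c\}$, with $A=0$;
- the block soft threshold $\phi=(1-c/\sqrt{2s})_+$, with $A=\infty$;
- $\phi=s/(s+c)$, with $A=2c$, which in the white model includes the spherical blind minimax estimator of [20].

For $\phi=1$, Theorem 1 recovers the familiar threshold: LS can be improved on all $k$-dimensional subspaces exactly when $k\ge3$.

*Example II:* In the white model, partition the coordinates into blocks of size at least two, and apply to each block a regular rule satisfying (8) with $k=1$. The combined estimator is matrix admissible.

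To see this, take a competitor that is no worse, choose a block, and fix the signal outside it. Average the competitor's entries in this block over the observations outside it. The result is no worse than the block rule, and so equals it by Theorem 1. The variance removed by the averaging must then be zero, so the competitor itself equals the block rule.

This covers blockwise James–Stein thresholding [21] and the group lasso with an orthonormal design [22], when all blocks have size at least two.

*Example III:* Condition 2 of Definition 2 cannot simply be dropped. Let $\sigma$ vanish on $[1,\infty)$ and take the values $\pm1$ on $(0,1)$. Let its sign changes accumulate only at $1$, and be so frequent that $|\int_0^s\sigma\,d\omega|\le\epsilon(1-s)^2$ for $s<1$. Take $\phi=(1+\sigma)/2$ on $(0,1)$, $\phi=1$ elsewhere, and $\psi=\sigma/2$.

Then $\eta=1/4+\sigma/2$ on $(0,1)$. Integration by parts gives $|\int\sigma s^jd\omega|\le2\epsilon/(j+1)^2$. Hence $\int\eta s^jd\omega\ge1/(K(j+1))$, uniformly for small $\epsilon$. Comparing power-series coefficients shows that $p>0$ and $p'\ge2\mathcal T\psi$ when $\epsilon$ is small.

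This rule, which always returns either LS or zero, is therefore matrix dominated. Any rule of the same kind that switches only finitely many times, and returns LS for large $s$, is matrix admissible.

## IV. Uniqueness in the Domination Condition

Throughout this section, $\phi$ is regular and satisfies (8), while $\psi$, $\eta$ and $p$ are as in Lemma 1 and satisfy (7). We show that $\psi=0$. The starting point is the identity

$$2\psi=\frac{\eta}{\phi}+\frac{\psi^2}{\phi}\qquad\text{wherever }\phi>0.\tag{9}$$

The function $\eta$ may change sign, but its transform $p$ is nonnegative. Expanding $1/\phi$ in a series lets us control the transform of $\eta/\phi$ by $p$, up to errors that grow too slowly to matter.

### A. Large Observations

We first need operators on $p$ that correspond to dividing $\eta$ by powers of $s$. Let

$$e_\beta(t)=\frac{t^\beta}{\Gamma(\beta+1)\Gamma(\beta+\nu)},\qquad F_\alpha=\sum_{j\ge0}e_{j+\alpha},$$

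so that $F_0=F$. Let $J^0$ be the identity, and for $\alpha>0$ define

$$J^\alpha g(\lambda)=\frac{\lambda^\alpha}{\Gamma(\alpha)^2}\int_0^1\!\!\int_0^1 g(\lambda uv)(1-u)^{\alpha-1}(1-v)^{\alpha-1}v^{\nu-1}\,du\,dv.\tag{10}$$

These are fractional integrals for the Bessel operator $\mathcal Lg=\lambda g''+\nu g'$; see [23]. They preserve nonnegativity, and the beta integral gives $J^\alpha e_\beta=e_{\alpha+\beta}$. Working term by term, we obtain $J^\alpha J^\beta p=J^{\alpha+\beta}p$, $\mathcal LJ^1p=p$, and

$$J^\alpha[F(s\,\cdot)](\lambda)=s^{-\alpha}F_\alpha(\lambda s).\tag{11}$$

From the series (5), as $t\to\infty$ we also have $F'(t)/F(t)\to0$ and $F(\rho t)/F(t)\to\infty$ for each $\rho>1$.

*Lemma 2:* Fix an integer $d\ge1$. There is a constant $K_0$ such that for all $\alpha\in\{0,1/d,2/d,\dots\}$, $\lambda\ge0$ and $s\ge s_*>0$,

$$F_\alpha\le K_0F,\qquad s^{-\alpha}\,|F(\lambda s)-F_\alpha(\lambda s)|\le K_0\,s_*^{-\alpha}F(\lambda s_*).\tag{12}$$

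*Proof:* See the Appendix. ■

*Proposition 1:* The function $\psi$ vanishes on some half-line $(s_1,\infty)$.

*Proof:* Double the integer $d$ of Definition 2, and put $\epsilon=1/d$ and $a=k/2-1$. Choose $s_*$ so large that for $s\ge s_*$ we have $0<\phi\le2$ and the absolutely convergent expansions

$$\frac1{\phi(s)}=\sum_{i\ge0}c_is^{-i/d}=1+\frac as-s^{-1-\epsilon}+s^{-\gamma}\sum_{i\ge0}f_is^{-i/d},\tag{13}$$

where $\gamma\ge0$ is a multiple of $1/d$ and $f_0\ne0$.

The condition $A\ge2a$ implies that $c_0\ge1$ and $f_0>0$. For $A>2a$, the latter follows from (4). For $A=2a$, we have $1/\phi=1+a/s+O(s^{-1-2\epsilon})$, and so $f_0=1$.

*Step 1: An inequality for $p$.* By (11), $J^\alpha p(\lambda)=\int\eta\,s^{-\alpha}F_\alpha(\lambda s)\,d\omega$. The kernel is increasing in $s$, so for $s\le s_*$ it is at most $K_0s_*^{-\alpha}F(\lambda s_*)$. Using the second bound in (12) for $s>s_*$, we get

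$$\Big|\int_{s_*}^\infty\eta\,s^{-\alpha}F(\lambda s)\,d\omega-J^\alpha p(\lambda)\Big|\le K_0s_*^{-\alpha}F(\lambda s_*)\int|\eta|\,d\omega .$$

Now substitute (9) and (13) into (7) on $s>s_*$. The contributions of $s\le s_*$ to $\mathcal T\psi$ and $\mathcal T\psi^2$ are at most $KF(\lambda s_*)$ in absolute value. Therefore

$$p'+\frac{k}{2\lambda}p\ \ge\ \sum_{i\ge0}c_iJ^{i/d}p+\frac12\mathcal T\psi^2-KF(\lambda s_*).\tag{14}$$

Choose $s_1>s_*$ so large that

$$K_0\sum_{i\ge1}|c_i|s_1^{-i/d}\le\frac14,\qquad K_0\sum_{i\ge1}|f_i|s_1^{-i/d}\le f_0.\tag{15}$$

Let $G(\lambda)=F(\lambda s_1)$ and $R(\lambda)=\max_{0\le\mu\le\lambda}p(\mu)/G(\mu)$. Since $p\ge0$, (11) and (12) give

$$0\le J^\alpha p(\lambda)\le K_0s_1^{-\alpha}R(\lambda)G(\lambda).\tag{16}$$

*Step 2: If $R$ is bounded, the proposition holds.* In this case, (14) and (16) give $\frac12\mathcal T\psi^2\le p'+KG$ for $\lambda\ge1$. Integrate over $[\lambda,\lambda+1]$ and use the monotonicity of $\mathcal T\psi^2$ and $G$:

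$$\mathcal T\psi^2(\lambda)\le KF((\lambda+1)s_1).$$

For any $s_2>s_1$, the left side is at least $F(\lambda s_2)\int_{s_2}^\infty\psi^2d\omega$. Letting $\lambda\to\infty$ shows that this integral is zero.

It remains to rule out $R(\lambda)\to\infty$, which we assume from now on.

*Step 3: $p$ grows exponentially.* Call $\lambda$ a *record* if $p(\lambda)=R(\lambda)G(\lambda)$. There are arbitrarily large records. At every sufficiently large record, (14)–(16) give

$$p'\ge\Big(c_0-\frac14-\frac k{2\lambda}-\frac K{R(\lambda)}\Big)p\ge\frac p2 .$$

Since $G'/G\to0$, the derivative of $p/G$ is positive there. All points immediately to the right are therefore records too. The set of records is closed, so it contains a half-line $[\lambda_0,\infty)$, on which $p>0$ and $p'\ge p/2$.

It follows that for $\lambda\ge\lambda_0$ and $0\le\mu\le\lambda$,

$$p(\mu)\le Ke^{-(\lambda-\mu)/2}p(\lambda),\qquad G(\lambda)\le Ke^{-\lambda/4}p(\lambda).\tag{17}$$

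Put $h=J^1p$, so that $h'(\lambda)=\lambda^{-\nu}\int_0^\lambda\mu^{\nu-1}p(\mu)\,d\mu$. Insert (17) into this formula and into (10), using $1-uv\ge\frac12(1-u)+\frac12(1-v)$. For $\lambda\ge\lambda_0$ we obtain

$$0\le h\le\frac{Kp}{\lambda},\qquad 0\le h'\le\frac{Kp}{\lambda},\qquad J^{1+\epsilon}p\le\frac{Kp}{\lambda^{1+\epsilon}}.\tag{18}$$

*Step 4: A contradiction.* Let $g=\sum_{i\ge0}f_iJ^{i/d}p$. By (15) and (16), $g\ge0$ on $[\lambda_0,\infty)$, and $g$ is bounded on $[0,\lambda_0]$. Thus $g\ge-KG$ everywhere, and so $J^\gamma g\ge-KG$. By (13),

$$\sum_{i\ge0}c_iJ^{i/d}p=p+ah-J^{1+\epsilon}p+J^\gamma g .$$

Furthermore, $\mathcal T\phi^2\le Ke^\lambda$, and the Cauchy–Schwarz inequality gives

$$0\le p\le2\mathcal T(\phi\psi)\le2(\mathcal T\phi^2)^{1/2}(\mathcal T\psi^2)^{1/2}.$$

Substituting these facts, (17) and (18) into (14), we find that for large $\lambda$,

$$p'-p-ah\ \ge\ -\frac k{2\lambda}p-\frac{Kp}{\lambda^{1+\epsilon}}+\frac{e^{-\lambda}p^2}{K}.\tag{19}$$

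Define $U=e^{-\lambda}(p+ah+ah')$. By (18), $U=e^{-\lambda}p\,(1+O(1/\lambda))$, which is positive for large $\lambda$. Since $\lambda h''+\nu h'=p$,

$$U'=e^{-\lambda}\Big(p'-p-ah+\frac{ap}{\lambda}-\frac{a\nu h'}{\lambda}\Big).$$

Now $a-k/2=-1$, so (18) and (19) yield

$$U'\ge-\Big(\frac1\lambda+\frac{K_1}{\lambda^{1+\epsilon}}\Big)U+\frac{U^2}{K_1}$$

for some constant $K_1$ and all large $\lambda$. This is a differential inequality of the kind used by Hodges and Lehmann [24]. The positive function $V=\lambda U\exp(-K_1\lambda^{-\epsilon}/\epsilon)$ satisfies $V'\ge V^2/(K_1\lambda)$. Hence $(1/V)'\le-1/(K_1\lambda)$, which forces $1/V$ to become negative. This is a contradiction. ■

### B. Propagation to the Origin

*Proposition 2:* If $\psi$ vanishes for all large $s$, then $\psi=0$.

*Proof:* Suppose not, and let $s_0\in(0,\infty)$ be the right endpoint of the essential support of $\psi$. Put $t=s_0-s$. Both $\psi$ and $\eta$ vanish for $t<0$, so all integrals with respect to $\omega$ below are over $t>0$.

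*Step 1: Laplace transforms.* For $z>0$, termwise integration gives

$$\int_0^\infty F(\lambda s)\lambda^{\nu-1}e^{-\lambda/z}d\lambda=z^\nu e^{zs}.$$

We integrate (7) against $\lambda^{\nu-1}e^{-\lambda/z}$. This is justified because $p$, $p'$ and $\mathcal T\psi$ are now $O(F(\lambda s_0))$, which is subexponential. Integration by parts turns the factor $p'+kp/(2\lambda)$ into

$$\Big(\frac1z-\frac{m-k}{2\lambda}\Big)p\le\frac pz .$$

We conclude that for all $z>0$,

$$\int\eta\,e^{-zt}d\omega\ge0,\qquad 2\int\psi\,e^{-zt}d\omega\le\frac1z\int\eta\,e^{-zt}d\omega.\tag{20}$$

Let $\mathcal C$ be the class of Laplace transforms of nonnegative measures on $[0,\infty)$. It is closed under products. For $\beta,r\ge0$ it contains $(t+r)^{-\beta}$ and $t^{-\beta}-(t+r)^{-\beta}$. By (20) and Fubini's theorem,

$$\int\eta f(t)\,d\omega\ge0\qquad\text{whenever } f\in\mathcal C\text{ and }\int|\eta|f(t)\,d\omega<\infty.\tag{21}$$

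*Step 2: The local form of $\phi$.* If $\phi$ vanishes on some interval $0<t<r$, then $\eta=-\psi^2$ there. The first integral in (20) is then negative for large $z$, which is impossible.

By regularity and nonnegativity, we therefore have $1/\phi=t^{-\beta}u(t)$ for small $t>0$. Here $\beta\ge0$ is an integer, $u$ is analytic at $0$, and $u(0)>0$.

Applying (21) with $f=(t+r)^{-\beta}$ gives

$$\int\psi^2(t+r)^{-\beta}d\omega\le2\int\phi|\psi|\,t^{-\beta}d\omega<\infty .$$

Letting $r\downarrow0$ shows that $\psi^2t^{-\beta}$, and hence $\eta t^{-\beta}$, is integrable.

Now fix a small $r<\min(s_0,1/2)$ and put $\xi=2r/(t+r)$. Then $\xi>1$ exactly when $t<r$. The Taylor series of $u$ about $-r$ takes the form

$$u=\sum_{j\ge0}u_j\xi^{-j}\quad(0<t<r),\qquad u_0>0,\qquad\sum_{j\ge1}|u_j|\le\frac{u_0}2 .\tag{22}$$

Indeed, $u_j=(2r)^ju^{(j)}(-r)/j!$, so Cauchy's estimates give (22) for sufficiently small $r$.

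*Step 3: Moments.* For integers $N\ge0$, define

$$M_N=\int\eta\,t^{-\beta}\xi^N d\omega,\qquad q_N=\int_{t<r}\frac{\psi^2}{\phi}\,\xi^Nd\omega .$$

By (21), $M_N\ge0$. For $N\ge\beta+2$, integrate the second inequality in (20) against $(2r)^Nz^{N-1}e^{-rz}/\Gamma(N)$. This gives

$$2\int\psi\,\xi^Nd\omega\le\frac{2r}{N-1}\int\eta\,\xi^{N-1}d\omega\le\frac{M_{N-1-\beta}}{N-1}.\tag{23}$$

The last step uses $2r<1$ and (21) with $f=(t^{-\beta}-(t+r)^{-\beta})\xi^{N-1-\beta}$.

On the other hand, (9) and (22) give, uniformly in $N$,

$$2\int\psi\,\xi^Nd\omega=q_N+\sum_{j\ge0}u_j\int_{t<r}\eta\,t^{-\beta}\xi^{N-j}d\omega+O(1)=q_N+\sum_{j=0}^Nu_jM_{N-j}+O(1).$$

The errors are bounded because $\xi^{N-j}\le1$ both when $t\ge r$ and $j\le N$, and when $t<r$ and $j>N$. Combining this with (22), (23) and $M_j\ge0$, we obtain, for all large $N$,

$$u_0M_N+q_N\le\frac{3u_0}4\max_{j<N}M_j+K .$$

By induction the $M_N$ are bounded, and then so are the $q_N$. Since $\xi>1$ for $t<r$, this forces $\psi=0$ on $(s_0-r,s_0)$, contradicting the definition of $s_0$. ■

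This completes the proof of Theorem 1.

## V. Bounded Weights and Bounded Signals

The admissibility of nonsmooth rules in Theorem 1 relies on arbitrarily large signals and on arbitrarily ill-conditioned weights. We now show that both are needed. For $\kappa=1$, the first statement below follows from the Sacks–Brown theorem [4], [5].

*Theorem 3:* In the white model, let $\hat{\mathbf x}$ be any estimator with finite MSE.

1. If $\hat{\mathbf x}$ is admissible for $\{\mathbf W:\mathbf I\preceq\mathbf W\preceq\kappa\mathbf I\}$, where $1\le\kappa<\infty$, then $\hat{\mathbf x}$ is real analytic.
2. If $\hat{\mathbf x}$ is matrix admissible when $\mathbf x$ is restricted to a bounded set containing $\mathbf 0$, then $\mathbf v^T\hat{\mathbf x}$ is real analytic for some $\mathbf v\ne\mathbf 0$.

*Proof:* We begin with the separation argument of Stein [25]. Let $D_{\mathbf x,\mathbf W}(\tilde{\mathbf x})$ be the weighted MSE of $\tilde{\mathbf x}$ minus that of $\hat{\mathbf x}$. Fix $\epsilon>0$ and put $D_0=D_{\mathbf 0,\mathbf I}+\epsilon$.

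On the Hilbert space $\{E_0\|\tilde{\mathbf x}\|^2<\infty\}$, these functions are convex and, by Fatou's lemma, lower semicontinuous. Their sublevel sets are thus weakly closed, and those of $D_0$ are weakly compact. By admissibility, no estimator makes all of them nonpositive. Hence there are $\delta>0$ and finitely many allowed pairs $(\mathbf x_i,\mathbf W_i)$, $1\le i\le N$, such that $\max_{0\le i\le N}D_i>\delta$ everywhere, where $D_i=D_{\mathbf x_i,\mathbf W_i}$ for $i\ge1$.

Separation in $\mathbb R^{N+1}$ gives $\mu_i\ge0$ with $\sum_i\mu_iD_i>0$ wherever all the $D_i$ are finite. Evaluating at $\hat{\mathbf x}$ shows that $\mu_0>0$. Normalize $\mu_0=1$, set $(\mathbf x_0,\mathbf W_0)=(\mathbf 0,\mathbf I)$, and define

$$w_i(\mathbf y)=\mu_ie^{\mathbf x_i^T\mathbf y-\|\mathbf x_i\|^2/2},\qquad \mathbf S=\sum_iw_i\mathbf W_i\succeq\mathbf I,\qquad\hat{\mathbf x}_\epsilon=\mathbf S^{-1}\operatorname{div}\mathbf S,$$

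where $\operatorname{div}\mathbf S=\sum_iw_i\mathbf W_i\mathbf x_i$. The estimator $\hat{\mathbf x}_\epsilon$ grows at most exponentially and so has finite MSE. Completing the square,

$$0<\sum_i\mu_iD_i(\hat{\mathbf x}_\epsilon)=\epsilon-E_0\{(\hat{\mathbf x}-\hat{\mathbf x}_\epsilon)^T\mathbf S(\hat{\mathbf x}-\hat{\mathbf x}_\epsilon)\}.$$

Thus $E_0\|\hat{\mathbf x}_\epsilon-\hat{\mathbf x}\|^2\to0$ as $\epsilon\to0$. We now treat the two statements in turn.

*Statement 1.* Let $w=\sum_iw_i$ and $\ell=\log w$, so that $\ell$ is convex and $w\mathbf I\preceq\mathbf S\preceq\kappa w\mathbf I$. Under the probabilities $w_i/w$, the points $\mathbf x_i$ have mean $\nabla\ell$ and total variance $\Delta\ell$. Since

$$\hat{\mathbf x}_\epsilon-\nabla\ell=\mathbf S^{-1}\sum_iw_i\mathbf W_i(\mathbf x_i-\nabla\ell),$$

we have $\|\nabla\ell\|^2\le2\|\hat{\mathbf x}_\epsilon\|^2+2\kappa^2\Delta\ell$. For a smooth, compactly supported $\zeta$, integration by parts gives

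$$\int\zeta^2\|\nabla\ell\|^2\le2\int\zeta^2\|\hat{\mathbf x}_\epsilon\|^2+4\kappa^2\int|\zeta|\,\|\nabla\zeta\|\,\|\nabla\ell\| .$$

Therefore $\nabla\ell$ is bounded in $L^2$ on every ball, uniformly for $\epsilon\le1$. By convexity, $\ell-\ell(\mathbf 0)$ is uniformly bounded on every ball.

At complex arguments, $\|\mathbf S(\mathbf z)\|\le\kappa w(\operatorname{Re}\mathbf z)$. By Montel's theorem, along a sequence $\epsilon\to0$ the functions $\mathbf S/w(\mathbf 0)$ converge locally uniformly, with their derivatives, to an entire function $\mathbf S_\infty$. This limit is positive definite on $\mathbb R^m$. Hence $\hat{\mathbf x}=\mathbf S_\infty^{-1}\operatorname{div}\mathbf S_\infty$ is real analytic.

*Statement 2.* If $\|\mathbf x_i\|\le L$ for all $i$, then

$$e^{-L\|\mathbf y\|}\mathbf S(\mathbf 0)\preceq\mathbf S(\mathbf y)\preceq e^{L\|\mathbf y\|}\mathbf S(\mathbf 0),\qquad\|\mathbf S(\mathbf z)\|\le e^{L\|\mathbf z\|}\operatorname{Tr}\mathbf S(\mathbf 0).$$

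Along a sequence, $\mathbf S/\operatorname{Tr}\mathbf S(\mathbf 0)$ therefore converges to an entire function $\mathbf S_\infty$ whose range is the same nonzero subspace at every real $\mathbf y$. The equation $\mathbf S_\infty\hat{\mathbf x}=\operatorname{div}\mathbf S_\infty$ shows that the projection of $\hat{\mathbf x}$ onto this subspace is real analytic. ■

The positive-part, pretest and block soft-threshold rules vanish near the origin, while none of their nonzero linear functions vanishes identically. They fail both conclusions of Theorem 3. Each can thus be improved under all weights on a ball of any finite radius, and on the whole space for any finite $\kappa$. By Theorem 1, no improvement remains when both restrictions are removed.

## VI. Componentwise Soft Thresholding

Example II requires blocks of size at least two. When all blocks have size one, the conclusion is reversed.

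*Theorem 4:* In the white model, let $\hat{\mathbf x}$ apply the soft threshold $\delta(y)=\operatorname{sign}(y)(|y|-\tau)_+$, with $\tau>0$, to each coordinate. There is an estimator $\tilde{\mathbf x}$ such that $\mathbf M(\tilde{\mathbf x})\prec\mathbf M(\hat{\mathbf x})$ for every $\mathbf x\in\mathbb R^m$.

*Proof:* Put $c(y)=y-\delta(y)$. We apply $\delta+\epsilon(c+g)$ to each coordinate, where $0<\epsilon<1$ and $g$ is a bounded function to be chosen.

Let $\mathbf b$ be the bias of $\hat{\mathbf x}$, and let $\mathbf e$ have entries $e_i=Eg(y_i)$. The new bias is $\tilde{\mathbf b}=(1-\epsilon)\mathbf b+\epsilon\mathbf e$, and

$$\tilde{\mathbf b}\tilde{\mathbf b}^T\preceq(1-\epsilon)\mathbf b\mathbf b^T+\epsilon\,\mathbf e\mathbf e^T\preceq\mathbf b\mathbf b^T+\epsilon m\operatorname{diag}(e_1^2,\dots,e_m^2).$$

Both covariance matrices are diagonal. It therefore suffices to show that, for scalar $y\sim N(x,1)$ and every $x$,

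$$D_g(x)+\epsilon\operatorname{Var}(c+g)<0,\qquad\text{where } D_g=2\operatorname{Cov}(\delta,c+g)+m(Eg)^2.\tag{24}$$

First take $g_1(y)=y/(m(1+y^2))$. As $|x|\to\infty$, $\operatorname{Var}(c)$ decays faster than any power. Also, $\operatorname{Cov}(y,g_1)=Eg_1'\sim-1/(mx^2)$ and $Eg_1\sim1/(mx)$. Hence $D_{g_1}\sim-1/(mx^2)$. Writing $\varphi$ for the standard normal density, we can choose $B$ and $K_1$ such that

$$D_{g_1}(x)-2B\varphi(x-\tau)\le-\frac1{K_1(1+x^2)}\qquad\text{for all }x.\tag{25}$$

Next we use the corner of $\delta$ at $\tau$. Let $\chi(u)=12|u|-6$ on $[-1,1]$ and $\chi=0$ elsewhere. Then $\int\chi=\int u\chi=0$ and $\int u_+\chi=1$. For $0<r<\min(1,\tau)$, define

$$g_2(y)=-Br^{-2}\chi((y-\tau)/r).$$

On the support of $g_2$ we have $\delta(\tau+ru)=ru_+$. Taylor expansion of $\varphi$ gives, uniformly in $x$,

$$|Eg_2|\le\frac{Kr}{(1+|x|)^3},\qquad|E\{\delta g_2\}+B\varphi(x-\tau)|\le\frac{Kr}{(1+|x|)^3}.$$

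Since $|E\delta|\le1+|x|$ and $g_1$ is bounded, $D_{g_1+g_2}$ differs from the left side of (25) by at most $Kr/(1+x^2)$.

Fix $r$ so small that $g=g_1+g_2$ satisfies $D_g\le-1/(2K_1(1+x^2))$. For this $g$ we have $\operatorname{Var}(c+g)\le K/(1+x^2)$. Thus (24) holds for all $x$ when $\epsilon$ is small. ■

With an orthonormal design, the lasso can therefore be improved under every weighted MSE at every signal, whereas the group lasso with groups of size at least two cannot.

## Appendix: Proof of Lemma 2

We first show that $F_\alpha-F$ is bounded on $[0,\infty)$ for each fixed $0<\alpha<1$.

The function $\beta\mapsto e_\beta(t)$ is log-concave on $[0,\infty)$. Let $\beta_t$ be its maximizer. Its total variation is at most $2e_{\beta_t}(t)$, and hence $|F_\alpha(t)-F(t)|\le2e_{\beta_t}(t)$.

As $t\to\infty$ we have $\beta_t\to\infty$. The second derivative of $\log e_\beta(t)$ in $\beta$ does not depend on $t$, and tends to zero as $\beta\to\infty$. The number of integers $j$ with $e_j(t)\ge e_{\beta_t}(t)/2$ therefore tends to infinity. This proves that $F_\alpha-F=o(F)$.

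Next, $\mathcal LF=F$ and $\mathcal LF_\alpha=F_\alpha+e_{\alpha-1}$, where $e_{\alpha-1}$ is positive and decreasing. Choose $K\ge\max(e_{\alpha-1}(1),|F_\alpha(1)-F(1)|)$. For $\epsilon>0$ and either sign, the function

$$u=\pm(F_\alpha-F)-\epsilon F-K$$

is negative at $t=1$, tends to $-\infty$, and satisfies $\mathcal Lu\ge u$ on $[1,\infty)$. At a positive interior maximum we would have $\mathcal Lu\le0<u$, which is impossible. Thus $u\le0$. Letting $\epsilon\downarrow0$ gives $|F_\alpha-F|\le K$ on $[1,\infty)$, and boundedness on $[0,1]$ follows by continuity.

Now let $\alpha$ be a multiple of $1/d$, with fractional part $\alpha_0$. There are only $d$ possible values of $\alpha_0$, and $F\ge F(0)>0$. Hence $F_\alpha\le F_{\alpha_0}\le KF$, which is the first bound in (12).

The difference $F_{\alpha_0}-F_\alpha$ is the sum of those terms $e_\beta$ of $F_{\alpha_0}$ with $\beta<\alpha$. For $s\ge s_*$, each satisfies $s^{-\alpha}e_\beta(\lambda s)\le s_*^{-\alpha}e_\beta(\lambda s_*)$. Therefore

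$$s^{-\alpha}|F(\lambda s)-F_\alpha(\lambda s)|\le s_*^{-\alpha}\big(K+F_{\alpha_0}(\lambda s_*)\big)\le K_0s_*^{-\alpha}F(\lambda s_*),$$

where $K_0$ depends only on $d$ and $m$. ■
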